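# What Feedback Do Common Trends Allow? Implications from Time Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the feedback that two-way fixed effects (TWFE) regressions tolerate. Their causal interpretation requires common trends given concurrent treatment changes at every horizon. I show that this assumption holds whenever the treatment adjusts to the current value of a time-reversible state, even though strict exogeneity generally fails. Conversely, every pattern of selection bias that the assumption permits arises in this way, once periods may differ slightly in length. I then determine the comparisons that remain valid under such feedback. For almost every spacing of the periods, they are exactly the sums of two-period differences. For equal spacing, and under a sharp growth condition, they are exactly the sums of differences that share a midpoint. Lead and lag diagnostics belong to neither class, which changes the reading of existing minimum-wage evidence.

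## 1 Introduction

Policies respond to the economic conditions they are meant to affect. Such feedback violates strict exogeneity and generally makes fixed effects estimators inconsistent in short panels (Bonhomme, 2025). TWFE regressions, however, need less than strict exogeneity. Ishimaru (2021) writes the TWFE coefficient as an average of $k$-period first-difference (FD) coefficients and bases its causal interpretation on
$$
E[\Delta_kY_{it}(d^0)\mid \Delta_kD_{it}]=E[\Delta_kY_{it}(d^0)]\quad\text{for all } k \text{ and } t. \tag{1}
$$
Here $D_{it}$ is the treatment, $Y_{it}(d^0)$ is the potential outcome at a baseline level, and $\Delta_k a_t=a_{t+k}-a_t$. Feedback is compatible with (1) if its correlations in different subperiods cancel. Ishimaru regards such cancellation as a coincidence without economic justification, so that (1) is close to strict exogeneity in practice.

This paper asks which feedback (1) allows. The cancellation turns out to have a simple source. Suppose that a state $X_i(u)$ determines both the baseline outcome shock and the speed at which policy moves:
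$$
\text{outcome shock}=f(X_i(u)),\qquad \frac{dD_i(u)}{du}=\varphi(X_i(u)).
$$
For example, the minimum wage may rise faster while the local economy is strong. Running the path of the state backward between two dates preserves the treatment change and flips the sign of the change in the shock. If the state is time-reversible, (1) therefore holds at every horizon, for any $f$ and $\varphi$.

Section 2 establishes two converses. For a finite Markov state, reversibility is necessary for (1) to hold for all $f$ and $\varphi$, even at a single horizon. Moreover, reversible feedback generates every pattern of selection bias consistent with (1), provided that the periods have generic lengths. It thus accounts for the whole gap between (1) and strict exogeneity.

Section 3 characterizes the estimators that survive this feedback, among those that weight outcome changes by functions of treatment changes. With generic period lengths, each outcome change may be weighted only by a function of the concurrent treatment change. With equal period lengths, the weight may also depend on treatment changes over windows with the same midpoint. No other smooth weights of less than cubic growth are valid. TWFE and FD regressions qualify in both cases, whereas regressions on future or past treatment changes do not. Section 4 applies this distinction to minimum-wage estimates.

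This paper contributes to the literature on the selection mechanisms behind difference-in-differences (DID). The closest idea is symmetric differencing: when selection bias is symmetric around a single treatment date, DID is consistent if applied symmetrically around that date (Heckman, 1978; Chabé-Ferret, 2015). Ghanem, Sant'Anna, and Wüthrich (2022) give necessary and sufficient conditions for parallel trends over classes of rules for selecting into a binary treatment, as well as a sufficient condition based on exchangeable shocks. Theorem 1 below adapts this symmetry argument to general treatment paths. The main contributions are the converses and the complete characterizations in Theorems 2–5. Huber (2026) justifies identification from treatment changes in models whose treatment shocks are independent of outcome shocks, which is not required here. Bonhomme, Dano, and Graham (2025) characterize all feedback-robust moments under sequential exogeneity and a parametric outcome distribution. I pose the same type of question in a model that imposes neither.

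## 2 Feedback and Common Trends

### 2.1 Setup and the Feedback Assumption

Units are independent and identically distributed and are observed for $T\ge3$ periods. I omit the unit index and covariates. Assume that $Y_t(d^0)$ is integrable, and let $U_t=Y_t(d^0)-E[Y_t(d^0)]$. With $n=T-1$, collect the one-period changes in vectors $Z,V\in\mathbb R^n$:
$$
Z_j=D_{j+1}-D_j,\qquad V_j=U_{j+1}-U_j .
$$
The function $E[V\mid Z]$ describes selection bias in trends. Strict exogeneity sets it to zero, whereas (1) imposes the following.

**Assumption CT** (Common Trends at All Horizons). $E[U_s-U_t\mid D_s-D_t]=0$ for all $t<s$.

Assumption CT–$k$ denotes the same condition for $s-t=k$ only.

To describe feedback, let period $t$ be observed at time $x_t$, and call $x_1<\dots<x_T$ the *clock*. The *calendar* clock is $x_t=t$. A clock is *generic* if the gaps $x_s-x_t$, $t<s$, are all distinct. Almost every clock is generic, including clocks arbitrarily close to the calendar clock. Unequal gaps may reflect irregular survey dates, or an economy that evolves faster in some years than in others (Stock, 1987). The researcher need not know the clock.

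**Assumption RF** (Reversible Feedback). There are a unit type $\theta$ and a measurable process $\{X(u):u\in\mathbb R\}$ with two properties.

(i) Given $\theta$, the process $X(c-\cdot)$ has the same distribution as $X(\cdot)$ for every $c\in\mathbb R$.

(ii) For all $t<s$,
$$
U_s-U_t=f_\theta(X(x_s))-f_\theta(X(x_t)),\qquad
D_s-D_t=\delta_s(\theta)-\delta_t(\theta)+\int_{x_t}^{x_s}\varphi_\theta(X(u))\,du, \tag{2}
$$
where $E|f_\theta(X(0))|<\infty$ and the integral exists almost surely.

Part (i) says that the state is stationary and reversible. It holds for every scalar stationary Gaussian process, every stationary birth–death chain, and every vector of independent processes of these kinds (Weiss, 1975; Kelly, 1979). The path $\delta$ is an arbitrary exogenous component of the treatment. Unit effects, period effects, and the initial treatment level are unrestricted. I call any model satisfying Assumption RF a *reversible economy*.

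### 2.2 Sufficiency and Necessity of Reversibility

**Theorem 1.** *Under Assumption RF, for any $t<s$, the distribution of $U_s-U_t$ given*
$$
\{D_{s'}-D_{t'}:\ x_{t'}+x_{s'}=x_t+x_s\}
$$
*is symmetric about zero. In particular, Assumption CT holds.*

Ishimaru's causal interpretations therefore apply in reversible economies. With a constant static effect $\tau$, finite variances, and variation in treatment changes, TWFE and every FD regression are consistent for $\tau$ at fixed $T$.

The feedback can nevertheless be strong. Take the calendar clock, a single type, $f(x)=\varphi(x)=x$, and a Gaussian state with autocovariance $e^{-|u|}$. Direct integration gives, for $h\ge1$,
$$
\operatorname{Cov}(V_j,Z_{j+h})=(1-e^{-1})^2e^{-(h-1)}=-\operatorname{Cov}(V_{j+h},Z_j). \tag{3}
$$
Baseline outcomes rise before treatment increases and fall afterward. Both strict and sequential exogeneity fail.

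The next result shows that reversibility cannot be dispensed with.

**Theorem 2.** *Fix any clock. Let $X$ be a stationary, irreducible, continuous-time Markov chain on a finite set, and let (2) hold with a single type. The following are equivalent:*

*(a) $X$ is reversible.*

*(b) Assumption CT holds for all $f$ and $\varphi$.*

*(c) For some $k$, Assumption CT–$k$ holds for all $f$ and $\varphi$.*

For a given outcome and policy rule, common trends at one horizon do not imply common trends at another. Theorem 2 shows that this separation disappears when the justification is meant to cover all outcomes and policy rules. One horizon then delivers all the others.

### 2.3 Equivalence of the Two Assumptions

Assumption RF looks much more special than Assumption CT. Yet the two permit the same selection bias.

**Theorem 3.** *Fix a generic clock, and let $(V,Z)$ satisfy Assumption CT.*

*(a) For every $\varepsilon\in(0,1)$, there is a reversible economy whose changes $(V^*,Z^*)$ satisfy*
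$$
E[V^*g(Z^*)]=E[Vg(Z)]\quad\text{for all bounded measurable } g,
$$
*and in which the distribution of $Z^*$ is within $\varepsilon$ of that of $Z$ in total variation.*

*(b) If $Z$ has a continuous, strictly positive density on $\mathbb R^n$, then $Z^*$ can be given exactly the distribution of $Z$. In that case $E[V^*\mid Z^*=z]=E[V\mid Z=z]$ almost everywhere.*

Under the density condition, Theorems 1 and 3 give an exact characterization: a selection bias function satisfies Assumption CT if and only if it comes from a reversible economy with the same distribution of treatment changes.

#### Remarks

Theorem 3 matches conditional means, which are all that Assumption CT restricts. It does not match the full outcome distribution. The economy constructed in its proof serves to establish existence and is not meant to be realistic.

Some condition on the clock is needed when $T\ge4$. Let $Z$ be standard normal and $V=(Z_2,-Z_1,0,\dots,0)'$. Assumption CT holds, since the changes over each window are jointly normal and uncorrelated. But $V_2$ is correlated with $D_4-D_1$, which Theorem 1 forbids under the calendar clock. Section 3.2 identifies the additional restrictions that equal spacing brings.

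## 3 Valid Comparisons

Many panel estimands take the form $\sum_j\operatorname{Cov}(b_j(Z),\Delta_1Y_j)$ for a function $b:\mathbb R^n\to\mathbb R^n$, which I call an *instrument*. Baseline outcomes contribute $E[b(Z)'V]$ to such an estimand. For a given clock, a continuous instrument is *valid* if
$$
E[b(Z)'V]=0
$$
in every reversible economy with bounded $f$, $\varphi$, and $\delta$.

The class of valid instruments does not depend on exotic states. Lemma A1 shows that it is unchanged if validity is required only for finite birth–death chains.

### 3.1 Pairwise Differences

Let $\mathbf 1_{ts}\in\mathbb R^n$ indicate the positions $t,\dots,s-1$, so that $\mathbf 1_{ts}'Z=D_s-D_t$ and $\mathbf 1_{ts}'V=U_s-U_t$.

**Theorem 4.** *Under a generic clock, a continuous instrument is valid if and only if*
$$
b(z)=\sum_{t<s}h_{ts}(\mathbf 1_{ts}'z)\,\mathbf 1_{ts} \tag{4}
$$
*for some continuous functions $h_{ts}$.*

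Every valid comparison thus has the form $\sum_{t<s}h_{ts}(D_s-D_t)(Y_s-Y_t)$. TWFE takes the same linear $h_{ts}$ for all pairs, and the $k$-period FD regression keeps only the pairs with $s-t=k$. Being decomposable into two-period differences is therefore precisely the property that protects an estimator against reversible feedback.

### 3.2 Concentric Differences

Under the calendar clock, several windows share a midpoint. Call an instrument *concentric* if
$$
b(z)=\sum_{t<s}h_{ts}\Big(\big(\mathbf 1_{t's'}'z\big)_{t'+s'=t+s}\Big)\,\mathbf 1_{ts} \tag{5}
$$
for some smooth (infinitely differentiable) functions $h_{ts}$. For instance, $Y_3-Y_2$ may be weighted by any smooth function of $D_3-D_2$ and $D_4-D_1$.

**Theorem 5.** *Under the calendar clock:*

*(a) A smooth instrument with $|b(z)|=o(|z|^3)$ as $|z|\to\infty$ is valid if and only if it is concentric.*

*(b) The growth condition is sharp. For every $T\ge9$, some cubic polynomial instrument is valid but not concentric.*

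Part (a) shows that symmetric differencing, applied around every possible midpoint, exhausts the valid comparisons in this class. It covers all linear instruments and all bounded smooth ones.

For linear instruments, the two characterizations reduce to simple checks.

**Corollary 1.** *Let $b(z)=Bz$. Under a generic clock, $b$ is valid if and only if $B$ is symmetric. Under the calendar clock, it is valid if and only if $\sum_jB_{j,j+h}=\sum_jB_{j+h,j}$ for every $h\ge1$.*

### 3.3 Discussion: What Do Leads and Lags Reveal?

Ishimaru's diagnostics split a $k$-period window into an earlier and a later part. The lead regression relates the earlier outcome change to the later treatment change, and the lag regression does the opposite. Each controls for the concurrent treatment change and period effects, pooling over windows.

Let $\beta_{\text{lead}}$ and $\beta_{\text{lag}}$ be the resulting coefficients. Each corresponds to a matrix $B$ that is symmetric except for an added nonnegative, nonzero part on one side of the diagonal. By Corollary 1, neither is valid under either kind of clock. A combination of the two is valid.

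**Corollary 2.** *Suppose that Assumption CT holds, the treatment effect is static and constant, variances are finite, and the two treatment changes are not collinear. Let $\Omega_1$ and $\Omega_2$ be the variances of the earlier and later treatment changes, summed over windows. Then*
$$
\Omega_2\,\beta_{\text{lead}}+\Omega_1\,\beta_{\text{lag}}=0 .
$$

In example (3), a test that both coefficients are zero rejects with probability approaching one, although TWFE is consistent. Such a test remains a test of strict exogeneity. Evidence against Assumption CT must come from the weighted sum.

Assumption RF is still restrictive. It excludes asymmetric business cycles (Ramsey and Rothman, 1996), and it does not model policy responses to the treatment's own effect. Delayed responses also generally break the symmetry.

The cost of a delay can be computed. Under the calendar clock, replace $X(u)$ by $X(u-\lambda)$ in the integral in (2). Assuming finite variances, let $r(u)=E[\operatorname{Cov}(f_\theta(X(0)),\varphi_\theta(X(u))\mid\theta)]$, which is an even function. Then
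$$
\operatorname{Cov}(\Delta_kU_t,\Delta_kD_t)=\int_{-\lambda}^{k-\lambda}\{r(k-u)-r(u)\}\,du=\int_{k-\lambda}^{k+\lambda}r(u)\,du-\int_{-\lambda}^{\lambda}r(u)\,du .
$$
Its magnitude is at most $4\lambda\sup|r|$ at every horizon. If $\operatorname{Var}(\Delta_kD_t)$ grows linearly in $k$, as in example (3), the FD bias is $O(\lambda/k)$. Feedback alone is therefore not a reason to prefer short differences.

## 4 Empirical Illustration

Table 1 reproduces the lead and lag coefficients that Ishimaru (2021) reports for US state minimum wages from 1979 to 2019, and adds their sums. Each window is split in half, so $\Omega_1$ and $\Omega_2$ are sums over largely the same years. The unweighted sum is then a rough guide to the restriction in Corollary 2. The comparison is descriptive, since a formal test would require the underlying data.

**Table 1: Lead and Lag Coefficients and Their Sums**

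| | $k=2$ | $k=4$ | $k=6$ | $k=8$ | $k=10$ |
|---|---|---|---|---|---|
| **Log teen employment rate** | | | | | |
| Lead | 0.101 | 0.081 | −0.013 | −0.094 | −0.092 |
| Lag | −0.128 | 0.017 | 0.024 | −0.021 | −0.121 |
| Sum | −0.027 | 0.098 | 0.011 | −0.115 | −0.213 |
| Reported p-value (both zero) | 0.019 | 0.288 | 0.936 | 0.048 | 0.002 |
| **Net job creation rate (%)** | | | | | |
| Lead | 1.88 | 4.24 | 2.99 | 2.79 | 4.18 |
| Lag | 0.19 | −4.24 | −3.58 | −1.45 | −1.32 |
| Sum | 2.07 | 0.00 | −0.59 | 1.34 | 2.86 |
| Reported p-value (both zero) | 0.280 | 0.004 | 0.017 | 0.037 | 0.005 |

In five of the seven rejections at the 5% level, the two coefficients have opposite signs. In the strongest rejection for job creation, at $k=4$, they cancel to the reported precision. Ishimaru suggests that policymakers may raise minimum wages in response to improving labor markets. With a reversible state, that behavior produces the pattern in (3) and leaves common trends intact.

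This does not vindicate TWFE in the application. For teen employment at $k=8$ and $k=10$, the estimates share a sign, whereas Corollary 2 requires the population coefficients to offset. Ishimaru also finds that the FD coefficients differ significantly across horizons, and that comparison uses only instruments of the form (4).

## 5 Conclusion

Common trends at all horizons permit exactly the selection bias that reversible feedback generates under a generic clock. The comparisons that survive this feedback are sums of two-period differences, with additional concentric comparisons when periods are equally spaced. Nonzero leads and lags can therefore reveal feedback without revealing bias in TWFE. The results concern instruments that depend on treatment changes alone, and corresponding characterizations with time-varying covariates remain open.

## Appendix A: Proofs of Results

**Proof of Theorem 1:** Condition on $\theta$ and replace $X(\cdot)$ by $X(x_t+x_s-\cdot)$, which has the same distribution. This exchanges $X(x_t)$ and $X(x_s)$, so $U_s-U_t$ changes sign. It maps each interval with midpoint $(x_t+x_s)/2$ onto itself, so all the conditioning variables are unchanged. ∎

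**Proof of Theorem 2:** Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c) and fix $t<s$ with $s-t=k$. Let $O_j$ be the time spent in state $j$ during $[x_t,x_s]$. Then $D_s-D_t$ equals $\sum_j\varphi(j)O_j$ plus a constant, so
$$
E\Big[(U_s-U_t)\exp\Big(\sum_j\varphi(j)O_j\Big)\Big]=0\quad\text{for every }\varphi .
$$
Since $O$ is bounded, uniqueness of Laplace transforms gives $E[U_s-U_t\mid O]=0$ for every $f$.

Write $\pi$ for the stationary distribution, $q_{ij}$ for the jump rates, and $q_i$ for the exit rates. Fix $i\ne j$, let $f$ indicate state $j$, and let $A=\{O_i+O_j=x_s-x_t\}$. On $A$, the change $U_s-U_t$ is $1$ for paths from $i$ to $j$, $-1$ for paths from $j$ to $i$, and $0$ otherwise. The jump times of a path in $A$ from $i$ to $j$ with $2m+1$ jumps have density
$$
\pi_iq_{ij}\,(q_{ij}q_{ji})^m e^{-q_iO_i-q_jO_j}.
$$
The reversed path has the same density with $\pi_jq_{ji}$ as its first factor. Hence $0=E[(U_s-U_t)1_A]=(\pi_iq_{ij}-\pi_jq_{ji})K$, where $K>0$ because of the term $m=0$. This is detailed balance, which is equivalent to reversibility (Kelly, 1979). ∎

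**Proof of Theorem 3:** Let $D^{(t)}=(D_r-D_t)_{r\ne t}$, an invertible linear function of $Z$. For an array $M=(M_{rt})_{r\neq t}$, write $\mathrm{col}_tM=(M_{rt})_{r\ne t}$ and $\mathrm{row}_tM=(M_{tr})_{r\ne t}$.

*Step 1: A signed measure on arrays.* Take an array of independent standard normal variables, independent of the data. Form $M^t$ by replacing its column $t$ with $D^{(t)}$. Form $M^{rt}$ by replacing only its entry $(r,t)$ with $D_r-D_t$. Define the finite signed measure
$$
\nu(A)=\sum_tE[U_t1\{M^t\in A\}]-\frac12\sum_t\sum_{r\ne t}E[U_t1\{M^{rt}\in A\}].
$$
I claim that, for each $t$ and each bounded measurable $g$,
$$
\int\{g(\mathrm{col}_tM)+g(-\mathrm{row}_tM)\}\,d\nu(M)=E[U_tg(D^{(t)})]. \tag{A.1}
$$
Let $g_r(v)$ be the mean of $g$ when its coordinate $r$ equals $v$ and the others are independent standard normal. A row or column containing only normal entries contributes zero, because $E[U_r]=0$ for all $r$. The first sum in $\nu$ therefore contributes
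$$
E[U_tg(D^{(t)})]+\sum_{r\ne t}E[U_r\,g_r(D_r-D_t)].
$$
The second contributes $-\frac12\sum_{r\ne t}E[(U_t+U_r)g_r(D_r-D_t)]$. Their total exceeds the right side of (A.1) by $\frac12\sum_{r\ne t}E[(U_r-U_t)g_r(D_r-D_t)]$, which is zero by Assumption CT.

*Step 2: Types.* Take a circle of length $L>2(x_T-x_1)$. The points $x_r-x_t$, $r\ne t$, are distinct and nonzero on it. Choose a finite grid containing these points and $0$, with mesh below one third of the smallest gap of the clock. Choose $\zeta>0$ below half the smallest grid spacing.

A type $\theta=(M,\theta')$ assigns the value $M_{rt}$ to $x_r-x_t$, the value $0$ to $0$, and the values $\theta'$ to the remaining grid points. Let $\Phi_\theta$ equal the assigned value within distance $\zeta$ of each grid point and be linear in between.

Let $X(u)=\Theta+\sigma u \pmod L$, where $\Theta$ is uniform, $\sigma$ is a fair sign, and both are independent of each other and of $\theta$. This process satisfies Assumption RF(i). Set
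$$
\delta=0,\qquad\varphi_\theta=\Phi_\theta',\qquad f_\theta(x)=\kappa(\theta)\frac L\zeta1\{|x|\le\zeta\},
$$
with $\kappa$ chosen below. On the event $|X(x_t)|\le\zeta$, we have $D^*_r-D^*_t=\sigma\Phi_\theta(\sigma(x_r-x_t))$. This equals $M_{rt}$ if $\sigma=1$ and $-M_{tr}$ if $\sigma=-1$. Thus
$$
E[f_\theta(X(x_t))\,g(D^{*(t)})\mid\theta]=\kappa(\theta)\{g(\mathrm{col}_tM)+g(-\mathrm{row}_tM)\}. \tag{A.2}
$$

*Step 3: Mixing.* Let $\bar\nu$ be the product of $\nu$ and a standard normal distribution for $\theta'$. Distribute the types according to a measure $\rho$ of mass at most one that dominates $\bar\nu$, and put $\kappa=d\bar\nu/d\rho$. Assign the remaining mass to exogenous types with $f=\varphi=0$. Then $E|f_\theta(X(0))|<\infty$. Combining (A.1) and (A.2) and differencing over $t$ gives $E[V^*g(Z^*)]=E[Vg(Z)]$.

For (a), take $\rho$ proportional to $|\bar\nu|$ with mass $\varepsilon$, or $\rho=0$ if $\bar\nu=0$. Let the exogenous types draw $\delta$ from the distribution of $D$.

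For (b), let $p$ be the density of $Z$. Each $M^t$ and $M^{rt}$ now has a density, so $\bar\nu$ is absolutely continuous.

Given $(\Theta,\sigma)$, the numbers $\Phi_\theta(X(x_t))$, $t=1,\dots,T$, are convex combinations of the values at disjoint sets of grid points. The linear map from grid values to $Z^*$ is therefore onto $\mathbb R^n$. Adding a constant to all grid values leaves $Z^*$ unchanged, so the map remains onto when the value at $0$ is fixed. It varies continuously with $\Theta$ on a compact set, so its smallest singular value is bounded away from zero.

Consequently, when $\theta$ has the uniform distribution $\rho_m$ on the ball of radius $m$, $Z^*$ has a bounded density $p_m$ with bounded support. Choose $C_m\ge1$ with $p_m\le C_mp$, and set $\rho=\sum_{m\ge1}2^{-m}C_m^{-1}\rho_m$. This measure has a positive density everywhere, so it dominates $\bar\nu$. Distribute the changes of $\delta$ among the exogenous types according to the nonnegative function $p-\sum_m2^{-m}C_m^{-1}p_m$. Then $Z^*$ has density $p$. ∎

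The remaining proofs use a functional equation. Given an instrument $b$, set $b_0=b_T=0$ and $a_t=b_{t-1}-b_t$. Then $\sum_ta_t=0$ and $b(Z)'V=\sum_ta_t(Z)U_t$. When $a_t$ is applied to a path in $\mathbb R^T$, it is understood to act on the changes of that path. For $\delta\in\mathbb R^T$ and $\Phi:\mathbb R\to\mathbb R$ with $\Phi(0)=0$, define
$$
\Lambda(\delta,\Phi)=\sum_{t=1}^Ta_t\Big(\big(\delta_r+\Phi(x_r-x_t)\big)_{r=1}^T\Big),\qquad \check\Phi(u)=-\Phi(-u).
$$

**Lemma A1.** *For any clock and continuous $b$, the following are equivalent:*

*(a) $b$ is valid.*

*(b) $E[b(Z)'V]=0$ in every reversible economy with one type and a finite birth–death state.*

*(c) For all $\delta$ and $\Phi$,*
$$
\Lambda(\delta,\Phi)+\Lambda(\delta,\check\Phi)=0. \tag{A.3}
$$

*Proof.* Let $F(u)=\int_0^u\varphi_\theta(X(v))\,dv$. Shifting time by $x_t$ in the $t$-th term gives
$$
E[b(Z)'V]=\sum_tE[a_t(Z)f_\theta(X(x_t))]=E[f_\theta(X(0))\Lambda(\delta,F)].
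$$
Reversing time replaces $F$ by $\check F$ without changing this expectation. Averaging the two expressions shows (c)⇒(a). The implication (a)⇒(b) is immediate.

Assume (b). Since (A.3) involves finitely many values of $\Phi$, we may take $\Phi$ smooth and compactly supported. Consider the stationary chain on $\{-m^2,\dots,m^2\}$ that steps away from $0$ at rate $m$, where possible, and toward $0$ at rate $1$. From $0$, it moves in each direction at rate $m/2$. Set $\varphi(j)=\Phi'(j/m)$ and $f(j)=1\{j=0\}/\pi_0$. Then (b) reads
$$
\sum_tE[a_t(Z)\mid X(x_t)=0]=0 .
$$
Given $X(x_t)=0$, the forward and backward paths are independent copies of the chain started at $0$. For this chain, as $m\to\infty$, the probability of returning to $0$ within a bounded time vanishes, and the number of inward steps is bounded in probability. By the law of large numbers for the outward steps, $X(u)/m-\sigma u\to0$ in probability, uniformly on bounded intervals, where $\sigma$ is the sign of the first step.

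Hence $\int_0^u\varphi(X(v))\,dv$ converges to $\Phi(u)$ or $\check\Phi(u)$, each with probability one half. Bounded convergence yields
$$
\Lambda(\delta,\Phi)+\Lambda(\delta,\check\Phi)+\Lambda(\delta,\Psi_1)+\Lambda(\delta,\Psi_2)=0,
$$
where $\Psi_1$ and $\Psi_2$ are the two functions equal to $\Phi$ on one half-line and to $\check\Phi$ on the other. Both are odd. When $\Phi$ is itself odd, all four functions coincide. So $\Lambda(\delta,\cdot)$ vanishes on smooth compactly supported odd functions, and hence on all odd functions. The last two terms are therefore zero, which proves (c). ∎

**Proof of Theorem 4:** Sufficiency follows from Theorem 1. For necessity, constant instruments are valid and have the form (4), so assume $b(0)=0$. Under a generic clock, the numbers $M_{rt}=\Phi(x_r-x_t)$, $r\ne t$, are unrestricted. Setting $\delta=0$ in (A.3) gives
$$
\sum_t\{a_t(\mathrm{col}_tM)+a_t(-\mathrm{row}_tM)\}=0\quad\text{for every }M,
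$$
where the argument of $a_t$ is completed to a path by a zero at date $t$.

Let $e_r$ be the $r$-th unit vector in $\mathbb R^T$, and define $h_{tr}(v)=-a_t(ve_r)$. An array with a single nonzero entry gives $h_{rt}(-v)=-h_{tr}(v)$. For a path $d$, the array whose only nonzero column is $\mathrm{col}_tM=(d_r-d_t)_{r\ne t}$ gives
$$
a_t(d)=\sum_{r\ne t}h_{rt}(d_t-d_r)=-\sum_{r\ne t}h_{tr}(d_r-d_t).
$$
Thus $\sum_ta_t(d)u_t=\sum_{t<s}h_{ts}(d_s-d_t)(u_s-u_t)$ for all $d,u\in\mathbb R^T$, which is (4). ∎

Theorem 5 requires an algebraic lemma, proved by Newton interpolation at two nodes at a time. For $w=(w_0,\dots,w_q)$ with nonzero complex coordinates and $S\subseteq\{0,\dots,q\}$, let $w^S=\prod_{k\in S}w_k$. Let $\iota_Sw$ be $w$ with the coordinates in $S$ inverted.

**Lemma A2.** *Let $G(w)$ be a polynomial of degree at most $N$ in each variable. Suppose that, for every $S$, $G(\iota_Sw)=G(w)$ whenever $w^S=1$. Then $G=\sum_{m=0}^{2N}G_m$, where each $G_m$ is a polynomial of degree at most $N$ in each variable and $w_k^mG_m(\iota_{\{k\}}w)=G_m(w)$ for all $k$.*

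*Proof.* Let $\mathcal V_N$ be the span of the monomials $w^ey^m$ with $0\le e_k\le N$ and $0\le m-e_k\le N$ for all $k$. Let $\mathcal W_N(S)$ consist of the Laurent polynomials in $w$ whose exponents of $w_k$ lie in $[-N,0]$ for $k\in S$ and in $[0,N]$ for $k\notin S$. Both spaces are zero if $N<0$. Note that $\mathcal V_1\mathcal V_{N-1}\subseteq\mathcal V_N$. Evaluation at the node $y_S=1/w^S$ maps $\mathcal V_N$ into $\mathcal W_N(S)$.

For $S\ne S'$, the equation $y_S=y_{S'}$ can be solved for one variable as a Laurent monomial in the others. Hence $y_S-y_{S'}$ is prime in the ring of Laurent polynomials, and it divides every element that vanishes on its zero set. For fixed $S'$, different sets $S$ give non-associate primes, because no three vertices of a cube are collinear.

Call a family $F_S\in\mathcal W_N(S)$ *compatible* if $y_S-y_{S'}$ divides $F_S-F_{S'}$ for all $S\neq S'$ in the family. The values of any $P\in\mathcal V_N$ at the nodes are compatible. I claim the converse: every compatible family indexed by a collection closed under complements satisfies $F_S=P(w,y_S)$ for some $P\in\mathcal V_N$.

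Argue by induction on the size of the collection. The claim is trivial if the collection is empty or $N<0$. Otherwise, pick a member $A$ and put $\omega=yw^A$ and $\bar\omega=yw^{A^c}$. The monomials $1$, $\omega$, $\bar\omega$, and $\omega\bar\omega$ all lie in $\mathcal V_1$.

The polynomial $P_1=\omega^NF_A\in\mathcal V_N$ matches the family at $y_A$. By compatibility,
$$
F_{A^c}-P_1(w,y_{A^c})=(1-w^A/w^{A^c})H
$$
for some Laurent polynomial $H$. Highest and lowest exponents add under multiplication, so $H\in\mathcal W_{N-1}(A^c)$. Thus $P_2=P_1+(1-\omega)\bar\omega^{N-1}H\in\mathcal V_N$ matches the family at both $y_A$ and $y_{A^c}$.

Let $J=(1-\omega)(1-\bar\omega)\in\mathcal V_1$. For any other $S$ in the collection, $F_S-P_2(w,y_S)$ is divisible by both $y_S-y_A$ and $y_S-y_{A^c}$. It therefore equals $J(w,y_S)\tilde F_S$ for some $\tilde F_S$. Each $w_k$ occurs in exactly one factor of $J(w,y_S)$, with exponent $-1$ if $k\in S$ and $1$ otherwise. Hence $\tilde F_S\in\mathcal W_{N-1}(S)$.

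For $S,S'\notin\{A,A^c\}$, the values $J(w,y_S)$ and $J(w,y_{S'})$ are equal and nonzero modulo the prime $y_S-y_{S'}$. So the family $\tilde F_S$ is compatible. By induction it is matched by some $\tilde P\in\mathcal V_{N-1}$, and $P=P_2+J\tilde P$ proves the claim.

Now take $F_S(w)=G(\iota_Sw)$ for all $S$. If $y_S=y_{S'}$, then the coordinates of $\iota_Sw$ in the symmetric difference of $S$ and $S'$ have product one. The hypothesis gives $F_S(w)=F_{S'}(w)$, so the family is compatible. Let $P$ match it.

The substitutions $(w,y)\mapsto(\iota_{\{k\}}w,w_ky)$ replace $e_k$ by $m-e_k$. They are commuting involutions of $\mathcal V_N$. They also preserve the matching property, since $w_ky_S(w)=y_{S\triangle\{k\}}(\iota_{\{k\}}w)$. Average $P$ over the group they generate, and write the result as $\sum_mG_m(w)y^m$. Each $G_m$ has the required symmetry, and evaluation at $y_\emptyset=1$ gives $G=\sum_mG_m$. ∎

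**Proof of Theorem 5:** Concentric instruments are valid by Theorem 1. For the converse, let $b$ be valid and smooth, with $|b(z)|=o(|z|^3)$.

Let $\mathcal M$ be the $\mathbb C[\eta_1,\dots,\eta_n]$-module of polynomials $Q(\xi,\eta)=\sum_{i=1}^n\xi_iQ_i(\eta)$. Such a polynomial acts on $b$ by $Qb=\sum_iQ_i(\partial)b_i$. Variables and derivatives with indices outside $1,\dots,n$ are zero.

Call a polynomial in $v_j=(\xi_j,\eta_j)$, $j=1,\dots,n$, *shift-invariant* if it takes the same value at $(v_1,\dots,v_{n-1},0)$ and $(0,v_1,\dots,v_{n-1})$. Equivalently, monomials that are shifts of each other have equal coefficients. Products of shift-invariant polynomials are shift-invariant. Call a polynomial *skew* if it is shift-invariant and changes sign under the reflection $j\mapsto n+1-j$.

The shift-invariant elements of $\mathcal M$ are spanned by
$$
R_h=\sum_i\xi_i\,\eta_{i+h_1}\cdots\eta_{i+h_r},\qquad h\in\mathbb Z^r,\ r\ge0.
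$$
Reflection sends $R_h$ to $R_{-h}$. The skew elements are therefore spanned by the differences $R_h-R_{-h}$ with $r\ge1$.

*Step 1: Skew elements of $\mathcal M$ annihilate $b$.* Let $z$ be the changes of $\delta$, and let $p_j=\Phi(j+1)-\Phi(j)$. Equation (A.3) becomes
$$
\sum_t\Big\{a_t\big(z+(p_{j-t})_{j=1}^n\big)+a_t\big(z+(p_{t-1-j})_{j=1}^n\big)\Big\}=0. \tag{A.4}
$$
Differentiate in $p_{h_1},\dots,p_{h_r}$ at $p=0$ and use $a_t=b_{t-1}-b_t$. This gives
$$
(R_{h+1}-R_h)b+(R_{-h}-R_{-h-1})b=0, \tag{A.5}
$$
where $h+1$ adds one to every entry. Thus $(R_h-R_{-h})b$ is unchanged when $h$ is replaced by $h+1$. It is zero when the entries are large, so it is always zero.

*Step 2: Skew polynomials $\gamma(\eta)$ annihilate every $b_i$.* We may take $\gamma$ nonzero and homogeneous. Its degree is at least three, because the reflection of a monomial of degree at most two is one of its shifts.

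For scalar $h$, both $\gamma\cdot(R_h+R_{-h})$ and $R_h-R_{-h}$ are skew. By Step 1, $\tilde b=\gamma(\partial)b$ therefore satisfies $\sum_i\partial_{i+h}\tilde b_i=0$ for all $h$.

The matrix $(\eta_{i+h})_{h,i}$ has rank $n$ at every nonzero $\eta\in\mathbb C^n$, since it contains a triangular block with the first nonzero $\eta_j$ on its diagonal. By the Nullstellensatz, its $n\times n$ minors generate an ideal containing all monomials of some degree. By Cramer's rule, each minor annihilates each $\tilde b_i$. Hence $\tilde b_i$ is a polynomial.

For a smooth, compactly supported $\psi$, integration by parts and the growth condition give
$$
\int\tilde b_i(\lambda z)\psi(z)\,dz=(-\lambda)^{-\deg\gamma}\int b_i(\lambda z)\,\gamma(\partial)\psi(z)\,dz\longrightarrow0\quad\text{as }\lambda\to\infty .
$$
The left side is a polynomial in $\lambda$, so it vanishes identically. Thus $\tilde b_i=0$.

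*Step 3: Polynomials that vanish on symmetric vectors annihilate $b$.* For $c=3,\dots,2T-1$, let $\mathcal P_c\subseteq\mathbb C^n$ be spanned by the $\mathbf 1_{ts}$ with $t+s=c$. It consists of the vectors that, extended by zeros, are symmetric under $j\mapsto c-1-j$. Let $\mathcal M_c$ consist of the $Q\in\mathcal M$ that vanish on $\mathcal P_c\times\mathcal P_c$.

Let $\mathcal N$ be the submodule generated by the skew elements of $\mathcal M$ and by the products $\xi_i\gamma(\eta)$ with $\gamma$ skew. By Steps 1 and 2, $\mathcal N$ annihilates $b$. I show that $\bigcap_c\mathcal M_c\subseteq\mathcal N$.

Both modules are graded by the degree in $\eta$. Fix a degree $q$, and let $\mathcal L$ be any linear functional on that part of $\mathcal M$ which vanishes on the corresponding part of $\mathcal N$. Put $\ell_0(v)=\sum_j\xi_jv^{j-1}$ and $\ell_k(v)=\sum_j\eta_jv^{j-1}$ for $k=1,\dots,q$. Define
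$$
G(w)=\mathcal L\Big(\prod_{k=0}^q\ell_k(w_k)\Big).
$$
A shift multiplies $\ell_k(v)$ by $v$, and reflection sends it to $v^{n-1}\ell_k(1/v)$. So if $w^S=1$, then
$$
\prod_{k\in S}\ell_k(w_k)-\prod_{k\in S}\ell_k(1/w_k)
$$
is skew. Its product with $\prod_{k\notin S}\ell_k(w_k)$ lies in $\mathcal N$, whether or not $0\in S$. Hence $G(\iota_Sw)=G(w)$.

Apply Lemma A2 with $N=n-1$. The coefficient array $\mathcal L(\xi_{i_0}\eta_{i_1}\cdots\eta_{i_q})$ of $G$ becomes a sum of arrays in $\mathcal P_c^{\otimes(q+1)}$, with $c=m+3$.

Now take $Q\in\bigcap_c\mathcal M_c$ of degree $q$, and write its coefficient array symmetrically in the last $q$ indices. By polarization, the associated multilinear form vanishes on each $\mathcal P_c^{q+1}$. Pairing the two arrays gives $\mathcal L(Q)=0$. Since $\mathcal L$ was arbitrary, $Q\in\mathcal N$.

*Step 4: Decomposition.* I use the Ehrenpreis–Malgrange–Palamodov theorem: the complex-valued smooth functions on $\mathbb R^n$ form an injective module over $\mathbb C[\partial_1,\dots,\partial_n]$ (Palamodov, 1970; Oberst, 1990). That is, any homomorphism into $C^\infty(\mathbb R^n)$ defined on a submodule extends to the whole module.

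By Step 3, $Q\mapsto Qb$ is a homomorphism on $\mathcal M/\bigcap_c\mathcal M_c$, which embeds in $\bigoplus_c\mathcal M/\mathcal M_c$. Extending it gives $b=\sum_cb^c$, where $b^c$ is smooth and annihilated by $\mathcal M_c$.

For every linear form $\ell$ vanishing on $\mathcal P_c$, both $\ell(\xi)$ and $\xi_i\ell(\eta)$ lie in $\mathcal M_c$. Thus $b^c$ takes values in $\mathcal P_c$ and depends on $z$ only through the $\mathbf 1_{ts}'z$ with $t+s=c$. Taking real parts yields (5) and proves (a).

*Step 5: Sharpness.* For $n\ge8$, define an array $B$ by
$$
G(w)=\sum B_{ij_1j_2j_3}w_0^{i-1}w_1^{j_1-1}w_2^{j_2-1}w_3^{j_3-1}=(w_1+w_2+w_3)\prod_{\emptyset\ne S\subseteq\{1,2,3\}}(1-w_0w^S).
$$
The degree in each variable is at most seven, and $B$ is symmetric in its last three indices. Let $b_i(z)=\sum B_{ij_1j_2j_3}z_{j_1}z_{j_2}z_{j_3}$.

For $h\in\mathbb Z^r$ with $1\le r\le3$, the coefficients of $R_hb$ are multiples of coefficients of $G$ restricted to $w_0=1/(w_1\cdots w_r)$. This restriction is zero. For $r>3$, $R_hb=0$ trivially. By the calculation behind (A.5), the left side of (A.4) is then a polynomial in $p$ whose value and derivatives all vanish at $p=0$. So (A.4) holds, and $b$ is valid by Lemma A1.

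If $b$ were concentric, taking cubic Taylor terms would express $B$ as a sum of arrays in the spaces $\mathcal P_c^{\otimes4}$. This would imply $G(\iota_{\{1,2,3\}}w)=G(w)$ whenever $w_1w_2w_3=1$, for every $w_0$. At $w=(0,2,2,1/4)$, however, the two sides equal $5$ and $17/4$. ∎

**Proof of Corollary 1:** For linear $b$, the functions $h_{ts}$ constructed in the proof of Theorem 4 are linear. The matrices $\mathbf 1_{ts}\mathbf 1_{ts}'$ span the symmetric matrices, which proves the first statement. Under the calendar clock, the left side of (A.4) is linear in $p$ and does not depend on $z$. By Step 1 of the preceding proof, it vanishes if and only if $R_hb=R_{-h}b$ for all scalar $h$. Finally, $R_hb=\sum_jB_{j,j+h}$. ∎

**Proof of Corollary 2:** Within a window, let $(V^{(1)},Z^{(1)})$ and $(V^{(2)},Z^{(2)})$ be the changes in $(U,D)$ over the earlier and later parts. Assumption CT for each part gives $\operatorname{Cov}(V^{(1)},Z^{(1)})=\operatorname{Cov}(V^{(2)},Z^{(2)})=0$. Assumption CT for the whole window then gives
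$$
\operatorname{Cov}(V^{(1)},Z^{(2)})=-\operatorname{Cov}(V^{(2)},Z^{(1)}).
$$
Let $A$ be the sum of the left side over windows. Let $K>0$ be the determinant of the summed covariance matrix of $(Z^{(1)},Z^{(2)})$. The constant effect enters only the coefficients on the concurrent changes. The normal equations give $\beta_{\text{lead}}=\Omega_1A/K$ and $\beta_{\text{lag}}=-\Omega_2A/K$. ∎
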